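# Multistage Distributionally Robust Linear Optimization with Nested Distance beyond Stagewise Independence

Claude

*Autonomous unpublished manuscript*

Gao, Arora and Huang (2024) showed that multistage distributionally robust linear programs with nested distance can be solved by dynamic programming when the nominal process is stagewise independent. We remove the independence assumption. Under two regularity conditions, we derive an exact Bellman recursion and an optimal policy for every finite scenario tree or Markov lattice, every order of the distance and every penalty level. The value functions are convex, and the state grows by $r-1$ real coordinates, where $r$ is the rank of the nominal transition matrix. Rank one gives the known recursion. For finite orders, we prove that $r-1$ is optimal for every transition matrix, and that the recursion without additional state is exact for all linear programs only under stagewise independence. We also obtain finite convex stage problems under objective uncertainty, and show that exact computation is #P-hard already in rank two.

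## 1. Introduction

A scenario tree specifies decisions only along its own sample paths. Distributionally robust optimization (DRO) extends these decisions to unseen paths by hedging against all processes near the tree. The nested distance of Pflug and Pichler (2012) is a natural measure of nearness, because it accounts for the flow of information.

The resulting *static* problem is a minimax problem over policies and over a non-convex set of processes. Gao, Arora and Huang (2024, Theorem 3), henceforth GAH, proved that it is equivalent to a *dynamic* problem with one-period Wasserstein uncertainty, provided that the nominal tree is stagewise independent. This proviso excludes Markov chains and regime-switching models. It also excludes, in general, the clustered empirical trees for which GAH prove a finite-sample guarantee.

### 1.1. Challenges in Removing Stagewise Independence

Under dependence, the risk-to-go of a policy depends on the current node of the nominal tree. The decision maker sees only the perturbed data, and one observation can be a perturbation of several nodes with different futures. A recursion with one value function per node lets the decision depend on the unobserved node, so it gives only a lower bound.

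There is a second obstacle. The nested distance penalizes an adversary who merges nodes with different futures. The usual remedy is to separate such nodes by a small perturbation and appeal to continuity. But the policy is a decision variable, and it may be discontinuous.

*Question 1: Does the static problem have an exact dynamic programming reformulation for an arbitrary nominal tree?*

### 1.2. Challenges in Keeping the State Small

A reformulation is of little use if its state is the entire history or grows with the number of scenarios. One would like the state to be small when the dependence is simple.

*Question 2: How much state must be added, and when is none needed?*

### 1.3. Our Contributions

(I) Theorem 1 answers Question 1. The recursion has convex value functions and adds $r_t-1$ coordinates to the state at stage $t$, where $r_t$ is the rank of the transition matrix. It yields an optimal policy among all Borel policies. It covers the ball of order $p=\infty$ and the penalized problem for $p<\infty$, as GAH do, and also the ball for $p<\infty$.

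(II) Theorems 2 and 3 answer Question 2. Theorem 2 characterizes the nominal processes for which the node-by-node recursion is always exact. For $p<\infty$, these are precisely the stagewise independent ones. Theorem 3 shows that for $p<\infty$ the additional $r_t-1$ coordinates cannot be reduced, whatever the transition matrix.

(III) Section 4 extends the norm-regularized reformulation of GAH for $p=\infty$ to dependent data. It also shows that dependence makes otherwise trivial instances computationally hard.

Our regularity assumptions are stronger than those of GAH. Example 1 shows that they cannot simply be omitted once the rank is two.

### 1.4. Related Literature

*On recursions with nested distance.* GAH evaluate the risk of a fixed policy on any tree under a semicontinuity condition. Jiang (2024) proves dynamic duality for causal and bi-causal DRO in much greater generality. Bartl and Wiesel (2023) study small radii. Mirmominov and Wiesel (2024) prove a dynamic programming principle for a rectangular variant of the distance, with controls that may depend on both the nominal and the perturbed history. Our policies observe only the perturbed history. The idea of making a causal plan bi-causal by an injective perturbation comes from these works. We use a version that needs no continuity of the policy.

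*On optimal robust policies.* Yang et al. (2022) find optimal nonparametric rules for a single scalar decision under causal transport. Bertsimas, Shtern and Sturt (2023) study $\infty$-Wasserstein balls around sample paths. In that framework, Sturt (2023) characterizes optimal Markovian stopping rules and proves that finding them is NP-hard. Two-stage Wasserstein problems can also be NP-hard (Hanasusanto and Kuhn 2018).

*On continuation values as states.* Using a vector of promised continuation values as a state is a classical idea. It appears in repeated games and dynamic contracts (Abreu, Pearce and Stacchetti 1990, Fernandes and Phelan 2000). It also underlies the dual game with one-sided information (De Meyer 1996, Gensbittel and Oliu-Barton 2014, Li, Langbort and Shamma 2017). Broer, Kapička and Klein (2017) use a mixture structure of the transition matrix to shorten such vectors in a contracting model. We borrow these ideas. Our contribution is their exactness for the non-convex nested ball, together with the matching necessity results.

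Section 2 describes the model, Section 3 gives the reformulation and its sharpness, Section 4 concerns computation, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2. Multistage Distributionally Robust Optimization with Nested Distance

### 2.1. The Static Formulation

The observation $\xi_t$ at stage $t\in[T]$ lies in a closed subset $\Xi_t$ of a normed space $(\mathbb R^{d_t},\|\cdot\|)$, and $\Xi_1$ is a singleton. The data $A_t,B_t,b_t,c_t$ are continuous functions of $\xi_t$. The first decision lies in a non-empty polyhedron $\mathcal X_1$, and later decisions lie in

$$\mathcal X_t(x,\xi)=\{y:\ A_t(\xi)y+B_t(\xi)x\ge b_t(\xi)\}.$$

A *policy* $\boldsymbol x$ consists of Borel maps $x_t(\xi_{[t]})$ with $x_t\in\mathcal X_t(x_{t-1},\xi_t)$ for every history $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. Its total cost is $F^{\boldsymbol x}=\sum_t c_t(\xi_t)^\top x_t$. A decision is *reachable* if it ends a feasible sequence of decisions along some history.

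Let $\widehat{\mathbb P}$ be the finitely supported distribution of the nominal process $\widehat\xi$. A transport plan $\gamma$ from $\widehat{\mathbb P}$ to $\mathbb P$ is *causal* if, for every $t$, the conditional distribution of $\widehat\xi_{t+1}$ given $(\widehat\xi_{[t]},\xi_{[t]})$ depends only on $\widehat\xi_{[t]}$. It is *bi-causal* if this also holds with the two processes exchanged. The nested distance is given by

$$\mathsf D_p^p(\widehat{\mathbb P},\mathbb P)=\inf_\gamma\mathbb E_\gamma\sum_t\|\xi_t-\widehat\xi_t\|^p,\qquad \mathsf D_\infty(\widehat{\mathbb P},\mathbb P)=\inf_\gamma\ \gamma\text{-ess sup}\max_t\|\xi_t-\widehat\xi_t\|,$$

where $p\in[1,\infty)$ and $\gamma$ is bi-causal. For $\vartheta,\lambda>0$, we consider

$$\inf_{\boldsymbol x}\ \sup_{\mathbb P:\ \mathsf D_p(\widehat{\mathbb P},\mathbb P)\le\vartheta}\mathbb E_{\mathbb P}[F^{\boldsymbol x}],\tag{$\mathsf P_{\rm static}$}$$

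$$\inf_{\boldsymbol x}\ \sup_{\mathbb P}\big\{\mathbb E_{\mathbb P}[F^{\boldsymbol x}]-\lambda\mathsf D_p^p(\widehat{\mathbb P},\mathbb P)\big\}.\tag{$\mathsf P_{\rm soft}$}$$

The suprema range over distributions at finite distance for which the expectation exists in $[-\infty,\infty]$. We write $\mathcal R(\boldsymbol x)$ for the inner supremum of $(\mathsf P_{\rm static})$ when $p=\infty$, and of $(\mathsf P_{\rm soft})$ when $p<\infty$. Set $v^\star=\inf_{\boldsymbol x}\mathcal R(\boldsymbol x)$.

### 2.2. Scenario Lattices

We represent $\widehat{\mathbb P}$ by a *lattice*. Stage $t$ has a finite node set $N_t$, with $|N_1|=1$, and node $j\in N_t$ has a value $\zeta_j\in\Xi_t$. The nodes $j_1,\dots,j_T$ form a Markov chain with transition matrices $P_t\in\mathbb R^{N_{t-1}\times N_t}$, and $\widehat\xi_t=\zeta_{j_t}$. We require that no $P_t$ has a zero column and that the successors of any one node have distinct values. A nominal history and its node path then determine each other.

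Every scenario tree is a lattice, and so is every finite Markov chain. Set

$$r_t=\operatorname{rank}P_t,$$

with the convention that $P_{T+1}$ is the single column $\mathbf 1$. A stagewise independent process has a lattice with all $r_t=1$. If the rows of $P_t$ are mixtures of $K$ distributions, then $r_t\le K$, regardless of the number of nodes.

For $j\in N_t$, define

$$\kappa_j(\xi)=\lambda\|\xi-\zeta_j\|^p\quad(p<\infty),\qquad \kappa_j(\xi)=\begin{cases}0,&\|\xi-\zeta_j\|\le\vartheta\\+\infty,&\text{otherwise}\end{cases}\quad(p=\infty),$$

and write $\kappa(\xi)=(\kappa_j(\xi))_{j\in N_t}$. When $p=\infty$, we delete from $\Xi_t$ the points at which every $\kappa_j$ is infinite. No distribution in the ball charges them, and $\Xi_t$ becomes compact. Throughout, $0\cdot\infty=0$.

The non-robust value functions are $\widehat q_{T+1}=0$ and

$$\widehat q_t^{\,j}(x)=\inf_{y\in\mathcal X_t(x,\zeta_j)}\big\{c_t(\zeta_j)^\top y+\widehat Q^j_{t+1}(y)\big\},\qquad \widehat Q^j_{t+1}=(P_{t+1}\widehat q_{t+1})_j .$$

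**Assumption 1 (Relatively complete recourse).** *The set $\mathcal X_t(x,\xi)$ is non-empty for every reachable $x$ and every $\xi\in\Xi_t$.*

**Assumption 2 (Bounded solution sets).** *For every $t\in[T]$, $j\in N_t$, $\xi\in\Xi_t$ and reachable $x$, the problem $\min\{c_t(\xi)^\top y+\widehat Q^j_{t+1}(y):y\in\mathcal X_t(x,\xi)\}$ has a finite value and a bounded solution set. If $p=\infty$, the set $\mathcal X_t(x,\xi)$ is itself bounded.*

**Assumption 3 (No isolated points).** *For $t\ge2$ and non-empty $S\subset N_t$, the set $K_S=\{\xi\in\Xi_t:\kappa_j(\xi)<\infty\ \forall j\in S\}$ has no isolated point.*

Given Assumption 1, Assumption 2 holds whenever the feasible sets are bounded. For $p<\infty$, Assumption 3 says that $\Xi_t$ has no isolated point. Now let $p=\infty$, and let the original $\Xi_t$ be convex with more than one point. Then Assumption 3 can fail only at the finitely many radii $\min_{\xi\in\Xi_t}\max_{j\in S}\|\xi-\zeta_j\|$.

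## 3. Dynamic Programming Reformulations

### 3.1. Robust Risk Evaluation

We begin with two bounds that hold for arbitrary policies. For a function $g$, let $\sup^\circ g=\inf_E\sup_{\xi\notin E}g(\xi)$, where $E$ ranges over finite sets. Given a policy, set $U_{T+1}=0$ and

$$U_t^j(\xi_{[t-1]})=\sup_{\xi_t:\,\kappa_j(\xi_t)<\infty}^{\circ}\Big\{c_t(\xi_t)^\top x_t(\xi_{[t]})+\big(P_{t+1}U_{t+1}(\xi_{[t]})\big)_j-\kappa_j(\xi_t)\Big\}.\tag{1}$$

Define $\mathcal R^\circ(\boldsymbol x)=c_1^\top x_1+P_2U_2$.

**Proposition 1.** *Suppose Assumptions 1–3 hold, and let $\boldsymbol x$ be a policy.*

(I) *We have $U_t\ge\widehat q_t(x_{t-1})>-\infty$ and $\mathcal R^\circ(\boldsymbol x)\le\mathcal R(\boldsymbol x)$.*

(II) *Let $u_t(\xi_{[t-1]})\in(-\infty,\infty]^{N_t}$ be Borel maps with $u_{T+1}=0$. Suppose that for $t=2,\dots,T$,*

$$c_t(\xi_t)^\top x_t(\xi_{[t]})+\big(P_{t+1}u_{t+1}(\xi_{[t]})\big)_{j_t}\le u_t^{j_t}(\xi_{[t-1]})+\kappa_{j_t}(\xi_t)\tag{2}$$

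*whenever $j_1,\dots,j_t$ is a path of the lattice and $\kappa_{j_s}(\xi_s)<\infty$ for all $s\le t$. Then $\mathcal R(\boldsymbol x)\le c_1^\top x_1+P_2u_2$.*

Part (II) is the easy direction of Theorems 1 and 2 of GAH. Part (I) replaces their semicontinuity condition. An adversary who ignores finite sets can always send different nodes to different points, and the resulting plan is bi-causal.

### 3.2. Policy Optimization on an Arbitrary Lattice

In (2), the future enters only through the vector $P_{t+1}u_{t+1}$, which lies in the column space of $P_{t+1}$. This space contains $\mathbf 1$, and adding a multiple of $\mathbf 1$ merely shifts the value. This suggests that $r_{t+1}-1$ coordinates suffice.

Choose $Z_t\in\mathbb R^{N_{t-1}\times(r_t-1)}$ so that the columns of $[\mathbf 1,Z_t]$ form a basis of the column space of $P_t$. Set $Q_{T+1}=0$. For $t=T,\dots,2$, $u\in\mathbb R^{N_t}$ and $z\in\mathbb R^{r_t-1}$, define

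$$V_t(x,u,\xi)=\inf_{\substack{y\in\mathcal X_t(x,\xi)\\ z'\in\mathbb R^{r_{t+1}-1}}}\Big\{c_t(\xi)^\top y+Q_{t+1}(y,z')+\max_{j\in N_t}\big[(Z_{t+1}z')_j-u_j-\kappa_j(\xi)\big]\Big\},\tag{3}$$

$$Q_t(x,z)=\inf_{u:\ P_tu\le Z_tz}\ \sup_{\xi\in\Xi_t}V_t(x,u,\xi).\tag{4}$$

Since $r_2=1$, the function $Q_2$ has no second argument. Finally, let $Q_1=\inf_{y\in\mathcal X_1}\{c_1^\top y+Q_2(y)\}$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

(I) *The functions $Q_t$ are convex and lower semicontinuous, with values in $(-\infty,\infty]$. Every policy satisfies $Q_1\le\mathcal R^\circ(\boldsymbol x)$, and*

$$v^\star=Q_1 .$$

(II) *If $Q_1<\infty$, the following rule defines an optimal policy, and all its minimizers can be chosen Borel. Let $x_1$ attain $Q_1$. In state $(x_{t-1},z_t)$, choose a minimizer $\bar u_t$ in (4). After observing $\xi_t$, let $(x_t,z_{t+1})$ be a minimizer in (3) at $(x_{t-1},\bar u_t,\xi_t)$.*

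(III) *Let $p<\infty$, and write $Q_1^\lambda$ for $Q_1$. The optimal value of $(\mathsf P_{\rm static})$ is*

$$\inf_{\lambda>0}\{\lambda\vartheta^p+Q_1^\lambda\}.$$

*If this value is finite and $\lambda$ attains it within $\varepsilon$, the policy in (II) is $\varepsilon$-optimal for $(\mathsf P_{\rm static})$.*

The vector $Q_t\mathbf 1+Z_tz_t$ lists the continuation risks promised to the nodes that the nominal process might occupy. Problem (4) distributes these promises among the successor nodes. Problem (3) finds a single decision that honors all of them. The policy solves the Bellman equation at every history, and is in this sense time-consistent on the augmented state.

The proof works with the set of promises that can be kept. Any policy keeps the promises $U_t$, up to an arbitrarily small error, outside a finite set of observations. A closedness argument removes the exceptional observations. Thus continuity is needed only for the feasibility of promises, and never for the policy. See EC.2.

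**Remark 1 (Stagewise independence).** Suppose all $r_t=1$. The variables $z$ disappear, and the optimal $u$ in (4) equalizes the terms of the maximum over $j$. This gives

$$Q_t(x)=\mathbb E\Big[\sup_{\xi}\Big\{\inf_{y\in\mathcal X_t(x,\xi)}\big[c_t(\xi)^\top y+Q_{t+1}(y)\big]-\kappa_{j_t}(\xi)\Big\}\Big],$$

which is the recursion in Theorem 3 of GAH. ♣

**Example 1 (Role of the assumptions).** Let $T=3$ and $p=\infty$, with scalar data. The nominal paths $(\widehat\xi_2,\widehat\xi_3)=\pm(1,1+\vartheta)$ are equally likely. We choose $x_2\in[-1,1]$ and pay $\xi_3x_2$. For $\vartheta\ge1$, both nodes can produce $\xi_2=0$, and $Q_1=0$.

Under any distribution in the ball, the sign of $\xi_3$ identifies the nominal path. By bi-causality, this sign is a function of $\xi_2$. Hence $\mathbb P(\xi_2=0)\le1/2$.

At $\vartheta=1$, only Assumption 3 fails. The policy $x_2=-\operatorname{sign}\xi_2$ has risk at most $-1/2<Q_1$.

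At $\vartheta=2$, add the second-stage cost $\min\{y:y\ge0,\ y+\xi_2y'\ge1\}$, which is the indicator of $\xi_2=0$. Only Assumption 2 fails. Now $Q_1\ge1$, whereas $x_2=0$ has risk at most $1/2$.

Both instances satisfy the two recourse assumptions of GAH. ♣

### 3.3. Necessity of the Additional State

The direct extension of Remark 1 keeps one value function per node. Set $\underline q_{T+1}=0$ and

$$\underline q_t^j(x)=\sup_{\xi:\,\kappa_j(\xi)<\infty}\Big\{\inf_{y\in\mathcal X_t(x,\xi)}\big[c_t(\xi)^\top y+(P_{t+1}\underline q_{t+1}(y))_j\big]-\kappa_j(\xi)\Big\},\tag{5}$$

and let $\underline Q_1=\inf_{y\in\mathcal X_1}\{c_1^\top y+P_2\underline q_2(y)\}$.

When $p=\infty$, call two nominal histories of equal length *confusable* if they are within $2\vartheta$ of each other at every stage. When $p<\infty$, call any two nominal histories of equal length confusable.

**Theorem 2.** *Let the original sets $\Xi_t$ be $\mathbb R^{d_t}$ for $t\ge2$. Fix a lattice, $p$, and $\lambda$ or $\vartheta$, such that Assumption 3 holds. Then $\underline Q_1\le v^\star$ for every linear program satisfying Assumptions 1 and 2. Equality holds for all such programs if and only if confusable histories have the same conditional distribution of the future. If this condition fails, there is a strict gap for a program whose data are affine in $\xi_t$.*

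For $p<\infty$, the condition is stagewise independence. So at no penalty level does the recursion of GAH extend, node by node, to a larger class of nominal processes. The next result shows that the rank measures exactly how much must be remembered.

**Theorem 3.** *Let $p<\infty$ and $\lambda>0$.*

(I) *Suppose Assumptions 1–3 hold, the sets $\Xi_t$ are compact, and the feasible sets are bounded. Then rounding the state in Theorem 1 gives an $\varepsilon$-optimal policy in which $z_t$ takes $O(\varepsilon^{-(r_t-1)})$ values, as $\varepsilon\downarrow0$.*

(II) *Let $P$ be any stochastic matrix of rank $r\ge2$ with no zero column. There is a four-stage instance as in (I), with $P_3=P$, objective uncertainty only and constant $x_1,x_2$, that has the following property. Suppose an $\varepsilon$-optimal policy uses $\xi_2$ only through a statistic $\sigma(\xi_2)$.*

- *If $\varepsilon>0$, then $\sigma$ takes at least $c\,\varepsilon^{-(r-1)}$ values, where $c>0$ depends only on the instance.*
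- *If $\varepsilon=0$ and $\sigma$ is a continuous map into $\mathbb R^D$, then $D\ge r-1$.*

The proofs are in EC.3 and EC.4.

## 4. Tractable Policy Optimization and Its Limits

### 4.1. Objective Uncertainty Only

Let $p=\infty$ and $c_t(\xi)=\xi$, with deterministic constraints $\mathcal X_t(x)$. Let $\mathcal S_t$ be the family of sets $S(\xi)=\{j:\|\xi-\zeta_j\|\le\vartheta\}$ for $\xi\in\Xi_t$. Write $h_S(y)=\max_{\xi\in K_S}\xi^\top y$.

**Corollary 1.** *Suppose Assumptions 1–3 hold and the original sets $\Xi_t$ are convex. Then $Q_t(x,z)$ is the value of the convex program*

$$\begin{aligned}\inf_{a,\,u,\,(y_S,z_S)}\quad&a\\ \text{s.t.}\quad&P_tu\le a\mathbf 1+Z_tz,\qquad y_S\in\mathcal X_t(x),\quad S\in\mathcal S_t,\\&h_S(y_S)+Q_{t+1}(y_S,z_S)+(Z_{t+1}z_S)_j\le u_j,\quad j\in S\in\mathcal S_t.\end{aligned}$$

On $\mathbb R^{d_t}$, we have $h_{\{j\}}(y)=\zeta_j^\top y+\vartheta\|y\|_*$, the regularized cost in Corollary 1 of GAH. For the maximum norm and fixed $d_t$, the faces of the boxes cut the space into $O(|N_t|^{d_t})$ cells. Each stage problem then has polynomially many blocks.

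### 4.2. Computational Hardness

In the instances below, a single decision is made and then carried to the last stage. Recursion (5) can be evaluated on them in polynomial time, so the difficulty comes entirely from dependence.

**Proposition 2.** *Let $p=\infty$, with objective uncertainty only, and suppose Assumptions 1–3 hold.*

(I) *Computing $v^\star$ exactly is #P-hard, even with scalar data, at most four nodes per stage, and all $r_t\le2$.*

(II) *For every $\delta>0$, approximating $|v^\star|$ within a factor $n^{1-\delta}$ is NP-hard, even for three-stage trees with $n$ sample paths.*

The proofs for this section are in EC.5.

## 5. Concluding Remarks

The static problem with nested distance has an exact convex Bellman recursion on every finite lattice, under Assumptions 1–3. For finite $p$, the rank of the transition matrix determines the amount of additional state. We have not proved an analogue of Theorem 3 for $p=\infty$. Observation spaces with isolated points also remain open, and Example 1 shows that they need a different recursion.

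# Supplementary Material

## EC.1. Proofs for Section 3.1

By backward induction and Assumptions 1 and 2, the functions $\widehat q_t^{\,j}$ and $\widehat Q_t^j$ are polyhedral, convex and finite at reachable points. They are therefore proper, lower semicontinuous, and bounded below on bounded sets.

**Lemma EC.1.** *Let $(x^k,\xi^k)\to(x,\xi)$ and $y^k\in\mathcal X_t(x^k,\xi^k)$. If $c_t(\xi^k)^\top y^k+\widehat Q^j_{t+1}(y^k)\le C$ for some $j$ and $C$, then $(y^k)$ is bounded. For $p=\infty$, the cost bound is unnecessary.*

*Proof.* Otherwise, along a subsequence, $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to e\ne0$. Then $A_t(\xi)e\ge0$. So $e$ is a recession direction of the non-empty set $\mathcal X_t(x^\circ,\xi)$ for any reachable $x^\circ$. This contradicts Assumption 2 when $p=\infty$.

In general, the points $(y^k,C-c_t(\xi^k)^\top y^k)$ lie in the epigraph of $\widehat Q^j_{t+1}$. Thus $(e,-c_t(\xi)^\top e)$ is a recession direction of that epigraph. The solution set in Assumption 2 then contains a ray in direction $e$, a contradiction. □

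*Proof of Proposition 1(I).* We show $U_t\ge\widehat q_t(x_{t-1})$ by backward induction. Suppose $U_t^j<a<\infty$. By Assumption 3, there are distinct points $\xi^k\to\zeta_j$ with $\kappa_j(\xi^k)\to0$. For all large $k$, the decisions $y^k=x_t(\xi_{[t-1]},\xi^k)$ satisfy

$$c_t(\xi^k)^\top y^k+\widehat Q^j_{t+1}(y^k)\le a+\kappa_j(\xi^k).$$

By Lemma EC.1, they have a cluster point. It shows that $\widehat q_t^{\,j}(x_{t-1})\le a$.

A *separating rule* sets $\xi_t=\tau_t(\xi_{[t-1]},j_t)$, where each map $\tau_t(\xi_{[t-1]},\cdot)$ is injective on $N_t$ and all penalties are finite. The two histories then determine each other, so the rule induces a finitely supported bi-causal plan.

We claim the following. Given a history $\xi_{[t-1]}$, real numbers $\ell_j<U_t^j$ and a finite set $E$, there is a separating rule for stages $t,\dots,T$ with $\xi_t\notin E$ such that, for every $j$, the expected remaining cost minus penalty given $j_t=j$ exceeds $\ell_j$.

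Indeed, the expression in braces in (1) exceeds $\ell_j$ at infinitely many points. So we can choose such points $\xi^j\notin E$, distinct for distinct $j$. At each $\xi^j$, the expression still exceeds $\ell_j$ when $U_{t+1}$ is replaced by a suitable real vector $\ell'<U_{t+1}$. Applying the claim for stage $t+1$ at each of these distinct histories completes the induction.

In particular, for every $\ell<\mathcal R^\circ(\boldsymbol x)$ and every finite $E\subset\Xi_2$, some finitely supported bi-causal plan $\gamma$ satisfies

$$\xi_2\notin E,\qquad\mathbb E_\gamma\Big[F^{\boldsymbol x}-\sum_{t\ge2}\kappa_{j_t}(\xi_t)\Big]>\ell.\tag{EC.1}$$

Its second marginal shows that $\mathcal R(\boldsymbol x)>\ell$. □

*Proof of Proposition 1(II).* Let $\gamma$ be a causal plan with finite expected penalty and $\mathbb E_\gamma F^{\boldsymbol x}>-\infty$. Let $\mathcal F_t$ be generated by both histories up to stage $t$, and set

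$$G_t=\sum_{s\le t}c_s^\top x_s-\sum_{s=2}^t\kappa_{j_s}(\xi_s),\qquad M_t=G_t+(P_{t+1}u_{t+1})_{j_t}.$$

By (2), $M_t\le G_{t-1}+u_t^{j_t}$. By causality, the right side has conditional mean $M_{t-1}$ given $\mathcal F_{t-1}$. The negative part of $M_T=G_T$ is integrable, so backward induction gives $\mathbb E[M_T\mid\mathcal F_t]\le M_t$. Hence

$$\mathbb E_\gamma\Big[F^{\boldsymbol x}-\sum_{t\ge2}\kappa_{j_t}(\xi_t)\Big]\le c_1^\top x_1+P_2u_2.\tag{EC.2}$$

For $p<\infty$, take the supremum over bi-causal plans.

For $p=\infty$, it suffices to show that each $\mathbb P$ in the ball admits a causal plan with zero penalty. Take bi-causal plans to $\mathbb P$ whose maximal displacement is at most $\vartheta+1/k$. They are tight. Since $\widehat{\mathbb P}$ has finite support, causality is a finite family of linear identities between the measures $\gamma(\widehat\xi_{[t+1]}=h,\ \xi_{[t]}\in\cdot)$. These identities survive weak limits, and any limit has displacement at most $\vartheta$. □

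## EC.2. Proof of Theorem 1

We define sets $\mathcal A_t$ of pairs $(x,u)$ backward, starting from $\mathcal A_{T+1}=\{(x,u):u\in\mathbb R_+\}$. A *response* to $(x,u,\xi)$ at stage $t$ is a pair $(y,u')\in\mathcal A_{t+1}$ such that

$$y\in\mathcal X_t(x,\xi),\qquad\big(c_t(\xi)^\top y\big)\mathbf 1+P_{t+1}u'\le u+\kappa(\xi).\tag{EC.3}$$

Let $\mathcal A_t$ consist of the pairs $(x,u)$, with $u\in\mathbb R^{N_t}$, that have a response for every $\xi\in\Xi_t$.

By induction, $\mathcal A_t$ is convex and stable under increasing $u$. Taking $\xi=\zeta_j$ for each $j$ also gives, by induction,

$$(x,u)\in\mathcal A_t\ \Longrightarrow\ u\ge\widehat q_t(x).\tag{EC.4}$$

We will repeatedly use the following fact. If vectors $u^k$ are bounded below and $P_tu^k$ are bounded above, then the $u^k$ are bounded, because $P_t$ has no zero column.

**Lemma EC.2.** *Let $(x^k,u^k,\xi^k)\to(x,u,\xi)$, with $\limsup_k\kappa_j(\xi^k)\le\kappa_j(\xi)$ for all $j$. If every $(x^k,u^k,\xi^k)$ has a response, so does $(x,u,\xi)$. In particular, $\mathcal A_t$ is closed.*

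*Proof.* We use backward induction, so $\mathcal A_{t+1}$ is closed. It suffices to find bounded responses $(y^k,u'^k)$ and pass to the limit in (EC.3).

For some $j$, the penalties $\kappa_j(\xi^k)$ are eventually bounded. Then (EC.3), (EC.4) and Lemma EC.1 bound $y^k$, and (EC.4) bounds $u'^k$ from below. If $p<\infty$, (EC.3) bounds $P_{t+1}u'^k$ from above, which finishes the proof.

If $p=\infty$, we truncate. We claim that for every stage $s$ and bounded set $D$ there is $C$ such that $(x,u)\in\mathcal A_s$ and $x\in D$ imply $(x,\min\{u,C\mathbf 1\})\in\mathcal A_s$. For $s=T+1$, take $C=0$. For $s\le T$, Lemma EC.1 and compactness of $\Xi_s$ confine the decisions $y$ to a bounded set. By induction on $s$, the responses can be chosen with $u'$ uniformly bounded above. The left side of the inequality in (EC.3) is then at most some $C\mathbf 1$, which proves the claim. Applying it with $s=t+1$ bounds $u'^k$ from above. □

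**Lemma EC.3.** *The functions $V_t$ and $Q_t$ never equal $-\infty$, and for every real $a$,*

$$V_t(x,u,\xi)\le a\iff(x,u+a\mathbf 1,\xi)\text{ has a response},\tag{EC.5}$$

$$Q_t(x,z)\le a\iff\exists u:\ (x,u)\in\mathcal A_t,\ P_tu\le a\mathbf 1+Z_tz.\tag{EC.6}$$

*The infima in (3) and (4) are attained when finite. The function $Q_t$ is convex and lower semicontinuous, and $V_t$ is Borel.*

*Proof.* Statement (EC.6) is immediate for $T+1$. Assume it for $t+1$.

Let $(y,u')$ be a response to $(x,u+a\mathbf 1,\xi)$. Write $P_{t+1}u'=a'\mathbf 1+Z_{t+1}z'$. Then $Q_{t+1}(y,z')\le a'$, so the objective of (3) at $(y,z')$ is at most $a$.

Conversely, let $V_t(x,u,\xi)\le a$ and $\delta>0$. Choose $(y,z')$ with objective at most $a+\delta$. By (EC.6), there is $(y,u')\in\mathcal A_{t+1}$ with

$$P_{t+1}u'\le Q_{t+1}(y,z')\mathbf 1+Z_{t+1}z'.$$

This pair is a response to $(x,u+(a+\delta)\mathbf 1,\xi)$. Lemma EC.2 lets $\delta\downarrow0$. This proves (EC.5) and attainment in (3).

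If $V_t(x,u,\xi)=-\infty$, there are responses along which $c_t(\xi)^\top y+\widehat Q^j_{t+1}(y)\to-\infty$ for some $j$. Lemma EC.1 bounds these $y$, which is a contradiction. By Lemma EC.2, $V_t$ is lower semicontinuous on each of the finitely many Borel sets on which $\{j:\kappa_j(\xi)<\infty\}$ is constant. Hence $V_t$ is Borel.

By (EC.5), $\sup_\xi V_t(x,u,\xi)\le a$ if and only if $(x,u+a\mathbf 1)\in\mathcal A_t$. Since $P_t\mathbf 1=\mathbf 1$, the value $Q_t(x,z)$ is the infimum of those $a$ that satisfy the right side of (EC.6). This infimum exceeds $-\infty$ by (EC.4).

The set of such triples $(x,z,a)$ is convex and stable under increasing $a$. It is also closed. Indeed, along a convergent sequence of triples, (EC.4) and the bound on $P_tu$ keep $u$ bounded, and $\mathcal A_t$ is closed. So this set is the epigraph of $Q_t$, and the remaining assertions follow. □

*Proof of Theorem 1.*

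*Step 1: lower bound.* Fix a policy. We show by backward induction that, at every history,

$$U_t\text{ finite}\ \Longrightarrow\ (x_{t-1},U_t)\in\mathcal A_t.$$

The case $T+1$ is clear. Let $U_t$ be finite and $\delta>0$. By (1), there is a finite set $E$ such that for all $\xi\notin E$,

$$\big(c_t(\xi)^\top x_t(\xi_{[t-1]},\xi)\big)\mathbf 1+P_{t+1}U_{t+1}(\xi_{[t-1]},\xi)\le U_t+\delta\mathbf 1+\kappa(\xi).$$

For $p<\infty$, this inequality forces $U_{t+1}$ to be finite. For $p=\infty$, $U_{t+1}$ is finite because all decisions and costs are bounded. By the induction hypothesis, $(x_{t-1},U_t+\delta\mathbf 1,\xi)$ has a response for every $\xi\notin E$.

Now let $\xi\in E$ and $S=\{j:\kappa_j(\xi)<\infty\}$. By Assumption 3, $\xi$ is a limit of points of $K_S\setminus E$. Lemma EC.2 then gives a response at $\xi$ as well. Thus $(x_{t-1},U_t+\delta\mathbf 1)\in\mathcal A_t$, and closedness lets $\delta\downarrow0$.

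If $\mathcal R^\circ(\boldsymbol x)<\infty$, then $U_2$ is finite, and (EC.6) gives $Q_2(x_1)\le P_2U_2$. With Proposition 1(I), we conclude that every policy satisfies

$$Q_1\le\mathcal R^\circ(\boldsymbol x)\le\mathcal R(\boldsymbol x).$$

*Step 2: an optimal policy.* If $Q_1=\infty$, Step 1 gives $v^\star=Q_1$. Otherwise $Q_1$ is attained, by Lemma EC.1, lower semicontinuity, and the bound $Q_2\ge P_2\widehat q_2$.

We use the Arsenin–Kunugui theorem (Kechris 1995, Theorem 18.18): a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection and a Borel selection on it. By Lemma EC.3, the sets of minimizers in (3) and (4) have Borel graphs and closed sections. So they admit Borel selections wherever the values are finite.

If $Q_t(x_{t-1},z_t)<\infty$, then $V_t(x_{t-1},\bar u_t,\xi_t)\le Q_t(x_{t-1},z_t)$ for every $\xi_t$. Hence $Q_{t+1}(x_t,z_{t+1})<\infty$, and the rule is defined along every history.

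Set $u_t=\bar u_t+Q_t(x_{t-1},z_t)\mathbf 1$ and $u_{T+1}=0$. Then $(x_{t-1},u_t)\in\mathcal A_t$, and

$$P_tu_t\le w_t:=Q_t(x_{t-1},z_t)\mathbf 1+Z_tz_t,\qquad(c_t^\top x_t)\mathbf 1+w_{t+1}\le u_t+\kappa(\xi_t).\tag{EC.7}$$

The second inequality restates $V_t\le Q_t$. Together they give (2) for all nodes and all histories. By Proposition 1(II),

$$\mathcal R(\boldsymbol x)\le c_1^\top x_1+P_2u_2\le Q_1.$$

This proves (I) and (II).

*Step 3: the ball for $p<\infty$.* Whenever $Q_1^\lambda<\infty$, the policy of Step 2 has expected cost at most $\lambda\vartheta^p+Q_1^\lambda$ on the ball. It remains to prove the reverse bound.

Fix a policy and a real number $\ell<\inf_{\lambda>0}\{\lambda\vartheta^p+Q_1^\lambda\}$. For a finitely supported bi-causal plan $\gamma$, put

$$f(\gamma)=\mathbb E_\gamma F^{\boldsymbol x},\qquad s(\gamma)=\vartheta^p-\mathbb E_\gamma\sum_t\|\xi_t-\widehat\xi_t\|^p.$$

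By Step 1 and (EC.1), for every $\lambda>0$ there is such a plan with $f+\lambda s>\ell$ whose $\xi_2$ avoids any prescribed finite set.

Let $\Lambda$ be the set of $\lambda>0$ for which some such plan has both $s\ge0$ and $f+\lambda s>\ell$. The identity plan shows that $\Lambda\ne\emptyset$. If $\inf\Lambda=0$, the ball contains distributions with expected cost above $\ell-\lambda\vartheta^p$ for arbitrarily small $\lambda$.

Otherwise, given $\delta>0$, choose $0<\lambda'<\inf\Lambda$ and $\lambda''\in\Lambda$ with $\lambda''-\lambda'<\delta$. Let $\gamma_0$ be a plan for $\lambda''$ as in the definition of $\Lambda$. Since $s\le\vartheta^p$,

$$f(\gamma_0)+\lambda's(\gamma_0)>\ell-\delta\vartheta^p.$$

Choose $\gamma_1$ with $f(\gamma_1)+\lambda's(\gamma_1)>\ell$ that avoids the values of $\xi_2$ used by $\gamma_0$. Since $\lambda'\notin\Lambda$, we have $s(\gamma_1)<0\le s(\gamma_0)$. So some mixture of $\gamma_0$ and $\gamma_1$ has $s=0$ and $f>\ell-\delta\vartheta^p$. This mixture is bi-causal, because $\xi_2$ identifies the component.

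In both cases, the worst-case expected cost over the ball is at least $\ell$. This proves (III). □

## EC.3. Proof of Theorem 2

By induction and Lemma EC.1, $\underline q_t\ge\widehat q_t$, the functions $\underline q_t^j$ are lower semicontinuous, and the infima in (5) are attained when finite. Another induction, using (EC.3), gives

$$(x,u)\in\mathcal A_t\ \Longrightarrow\ u\ge\underline q_t(x).\tag{EC.8}$$

Hence $\underline Q_1\le Q_1=v^\star$.

*Sufficiency.* We may assume $\underline Q_1<\infty$, and we let $x_1$ attain it. By backward induction, the function $(P_{t+1}\underline q_{t+1})_j$ depends on $j$ only through the conditional distribution of the future.

Given $\xi_{[t]}$, call a node path *compatible* if $\kappa_{j_s}(\xi_s)<\infty$ for all $s\le t$. Compatible paths are pairwise confusable, so they all give the same inner minimization in (5). Let $x_t$ be a Borel minimizer. If no path is compatible or the minimum is infinite, take any Borel feasible choice. Then (2) holds with $u_t=\underline q_t(x_{t-1})$, and Proposition 1(II) gives $v^\star\le\underline Q_1$.

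*Necessity.* Let $(i_s)_{s\le t}$ and $(j_s)_{s\le t}$ be confusable node paths with different conditional futures, where $2\le t<T$. By the Cramér–Wold theorem, some linear form $L(\xi)=\sum_{s>t}a_s^\top\xi_s$ has different distributions under these futures. For $g\in N_t$, let $\varphi_g$ be the conditional mean of $(L(\widehat\xi)-k)_+$ given node $g$. These means, as functions of $k$, determine the distributions. After exchanging the paths if needed, we can therefore choose $k$ and $\beta$ with

$$\varphi_{i_t}<\beta<\varphi_{j_t}.$$

We build a program with a trivial first stage in which $\theta\in[0,1]$ is chosen at stage $t$. Later stages copy $\theta$ and accumulate $\theta a_s^\top\xi_s$ through equality constraints. Using one epigraph variable, the last stage pays

$$\eta\theta\big[(L(\xi)-k')_+-\beta\big].$$

Let $H_g(\theta)$ denote the continuation value $(P_{t+1}\underline q_{t+1})_g$.

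- If $p=\infty$, take $\eta=1$ and $k'=k+\vartheta\sum_{s>t}\|a_s\|_*$, and bound the epigraph variable by a large constant. Then $H_g(\theta)=\theta(\varphi_g-\beta)$.
- If $p<\infty$, take $k'=k$. As $\eta\downarrow0$,
$$0\le H_g(\theta)-\eta\theta(\varphi_g-\beta)\le\sum_{s>t}\sup_{\rho\ge0}\{\eta\|a_s\|_*\rho-\lambda\rho^p\}=o(\eta).$$

In both cases, for a suitable $\eta>0$, every minimizer of $H_{i_t}$ exceeds $1/2$ and every minimizer of $H_{j_t}$ is below $1/2$.

We next arrange a common worst-case observation $\xi_s^\circ$ for $2\le s\le t$.

- If $p=\infty$, these stages have no cost, and $\xi_s^\circ$ is the midpoint of $\zeta_{i_s}$ and $\zeta_{j_s}$.
- If $p<\infty$, add a variable $y\in[-1,1]^{d_s}$ with cost $M\xi_s^\top y$ that affects no other stage. Its optimal cost is $-M\|\xi_s\|_1$. Since each $\kappa_g$ is convex and finite, for large $M$ the point $\xi_s^\circ=0$ maximizes $-M\|\xi\|_1-\kappa_g(\xi)$ for every node $g$.

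Thus $\xi_s^\circ$ attains the supremum in (5) at both $i_s$ and $j_s$. The program has affine data, satisfies Assumptions 1 and 2, and has $\underline Q_1<\infty$.

Suppose $v^\star=\underline Q_1$. Take the policy and the vectors $u_s$ from Step 2 of EC.2, and follow the history $\xi^\circ$. By (EC.8), $u_s\ge\underline q_s$. Since $P_2u_2\le P_2\underline q_2$, we get $u_2=\underline q_2$.

Assume $u_s^g=\underline q_s^g$ for $g\in\{i_s,j_s\}$. Then (2) gives

$$c_s(\xi_s^\circ)^\top x_s+(P_{s+1}u_{s+1})_g\le\min_y\big\{c_s(\xi_s^\circ)^\top y+(P_{s+1}\underline q_{s+1}(y))_g\big\}.$$

By (EC.8), $x_s$ attains this minimum, and $u_{s+1}$ equals $\underline q_{s+1}$ at every successor of $g$. Induction up to $s=t$ shows that the same $\theta$ minimizes both $H_{i_t}$ and $H_{j_t}$. This is a contradiction. □

## EC.4. Proof of Theorem 3

*Part (I).* Let $\delta\le1$. In the policy of Theorem 1, replace each new state $z_{t+1}$ by a point $\tilde z$ of a grid with mesh proportional to $\delta$, chosen so that $\|Z_{t+1}(\tilde z-z_{t+1})\|_\infty\le\delta$. By (EC.6), $Q_{t+1}$ increases by at most $\delta$.

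The second inequality in (EC.7) therefore holds with error $2\delta$, and with no error at $t=T$. Applying Proposition 1(II) to $u_t+2\delta(T-t)\mathbf 1$ shows that the risk is at most $Q_1+2T\delta$.

The decisions, costs and penalties are bounded. If $w_t$ is bounded, then (EC.4) and (EC.7) bound $u_t$. They then bound $w_{t+1}$ from above, and from below by $P_{t+1}\widehat q_{t+1}(x_t)$. By induction, all $w_t$ are bounded uniformly in $\delta$ and the history. Since $[\mathbf 1,Z_t]$ has independent columns, so are all $z_t$. Hence $z_t$ takes $O(\delta^{-(r_t-1)})$ values. Take $\delta=\varepsilon/(2T)$.

*Part (II): the instance.* Let $P$ be $m\times n$, and assume its first $r$ rows are independent. Let $\pi\in\mathbb R^n$ be their average, and let $\Delta$ be the probability simplex in $\mathbb R^r$. For $\omega\in\Delta$, put

$$g_i(\omega)=\lambda(1-\omega_i)^p,\qquad\bar g=\frac1r\sum_{i\le r}g_i.$$

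The first stage is trivial. The constants $R$ and $M$ are chosen below.

- **Stage 2.** Let $\Xi_2=\Delta\times\{0,M\}$, with norm $\frac12\|\cdot\|_1$. There are $m$ equally likely nodes. Node $i\le r$ has value $(e_i,0)$, so $\kappa_i(\omega,0)=g_i(\omega)$. The other nodes have distinct values in $\Delta\times\{M\}$. The decision is $x_2=1$, with cost $\bar g(\omega)$.
- **Stage 3.** Let $\Xi_3=[1,n]$ and $P_3=P$, and let node $j$ have value $j$. The decision $x_3\in\{y\in[-R,R]^n:\pi^\top y=0\}$ has no cost.
- **Stage 4.** Let $\Xi_4=\bigcup_{j\le n}[Mj,Mj+1]$. Node $j$ moves to a single node with value $Mj$. We require $x_4=x_3$, and $c_4=e_j$ on the $j$-th interval.

Assumptions 1–3 hold. By independence of the rows, there is a continuous map $\bar y$ on $\Delta$ with

$$(P\bar y(\omega))_i=g_i(\omega)-\bar g(\omega),\quad i\le r.$$

Averaging over $i$ gives $\pi^\top\bar y=0$. Choose $R$ so large that

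$$y^\circ(\omega,\xi_3)=\bar y(\omega)+\kappa(\xi_3)-\big(\pi^\top\kappa(\xi_3)\big)\mathbf 1$$

is always feasible at stage 3. Then choose $M$ with $\lambda(M-1)^p\ge2R$ and $\lambda(M/2)^p\ge2R+2\lambda$.

*Part (II): near-optimal policies.* Consider (1) for any policy. The choice of $M$ gives $U_4^j=x_{3,j}$, and hence $U_3\in[-R,R]^n$. It also ensures that the supremum defining $U_2^i$ can be restricted to the copy of $\Delta$ containing $\zeta_i$. So for $i\le r$,

$$U_2^i=\sup_\omega^\circ W_i(\omega),\qquad W_i(\omega)=\bar g(\omega)+(PU_3(\omega,0))_i-g_i(\omega).$$

Let $a=\min_{\Xi_3}\pi^\top\kappa$. For each $\delta>0$, we have $x_3-\kappa(\xi_3)\le U_3+\delta\mathbf 1$ outside a finite set of $\xi_3$. Multiplying by $\pi$ and using continuity of $\kappa$ gives $\pi^\top U_3\ge-a$. Therefore

$$\sum_{i\le r}W_i(\omega)\ge-ra\quad\text{for all }\omega.\tag{EC.9}$$

Now let $\boldsymbol x$ be $\varepsilon$-optimal. Let $\boldsymbol x'$ use $y^\circ$ when $\xi_2\in\Delta\times\{0\}$, and agree with $\boldsymbol x$ otherwise. For $\boldsymbol x'$ we have $U_3(\omega,0)=\bar y(\omega)-a\mathbf 1$, so $U_2^i=-a$ for $i\le r$. The other $U_2^i$ are unchanged.

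Proposition 1 and Theorem 1 give $\mathcal R^\circ(\boldsymbol x)\le v^\star+\varepsilon\le\mathcal R^\circ(\boldsymbol x')+\varepsilon$. So $\boldsymbol x$ satisfies

$$\sum_{i\le r}U_2^i\le-ra+m\varepsilon.$$

Outside a countable set $E\subset\Delta$, we have $W_i\le U_2^i$ for all $i\le r$. Combining this with (EC.9) gives

$$0\le U_2^i-W_i(\omega)\le m\varepsilon,\qquad\omega\notin E,\ i\le r.$$

Suppose $\omega,\omega'\notin E$ and $\sigma(\omega,0)=\sigma(\omega',0)$. Then $U_3(\omega,0)=U_3(\omega',0)$. Hence every difference $g_i(\omega)-g_i(\omega')$ is within $m\varepsilon$ of the average of these differences. At least one difference is non-negative and one is non-positive, because $\omega$ and $\omega'$ have the same coordinate sum. It follows that

$$\max_{i\le r}|g_i(\omega)-g_i(\omega')|\le2m\varepsilon.\tag{EC.10}$$

Fix a closed $(r-1)$-dimensional ball in the relative interior of $\Delta$. On it, the derivative of $g_i$ with respect to $\omega_i$ is bounded away from zero. By (EC.10), each level set of $\sigma$ in this ball has diameter $O(\varepsilon)$ after removing $E$. Comparing volumes shows that $\sigma$ takes at least $c\,\varepsilon^{-(r-1)}$ values.

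If $\varepsilon=0$, then $\sigma(\cdot,0)$ is injective outside $E$. Among the uncountably many concentric $(r-2)$-spheres in the ball, one avoids $E$. By the Borsuk–Ulam theorem, this sphere has no continuous injection into $\mathbb R^{r-2}$. Thus $D\ge r-1$. □

## EC.5. Proofs for Section 4

*Proof of Corollary 1.* Let $V^S(\xi)$ denote (3) with the maximum replaced by $\max_{j\in S}[(Z_{t+1}z')_j-u_j]$. For $\xi\in K_S$ we have $V^S(\xi)\le V_t(x,u,\xi)$, with equality when $S=S(\xi)$. Hence

$$\sup_\xi V_t(x,u,\xi)=\max_{S\in\mathcal S_t}\ \sup_{\xi\in K_S}V^S(\xi).$$

The set $K_S$ is compact and convex. The objective defining $V^S$ is linear in $\xi$. It is convex and lower semicontinuous in $(y,z')$ on the convex set where it is finite. Sion's minimax theorem therefore exchanges the supremum and the infimum, replacing $\xi^\top y$ by $h_S(y)$. If that convex set is empty, both sides are infinite. Substitute the result into (4), introduce an epigraph variable $a$, and shift $u$ by $a\mathbf 1$. □

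*Proof of Proposition 2(I).* Computing the total variation distance between two product distributions $\mu^+,\mu^-$ on $\{0,1\}^n$ with rational marginals is #P-hard (Bhattacharyya et al. 2023, Theorem 4).

Let $\vartheta=1$ and $T=n+2$. Draw a uniform sign $s$, and then draw bits $b=(b_2,\dots,b_{n+1})$ from $\mu^s$. For $2\le t\le n+1$, the node is $(s,b_t)$, with value $4b_t+s/2$. The last node is $s$, with value $2s-1$. Omit nodes of probability zero. The rows of each $P_t$ depend only on $s$, so $r_t\le2$.

At stage $n+1$ we choose $\theta\in[0,1]$, and at stage $T$ we pay $\xi_T\theta$. Any intersection of the unit intervals around the node values is empty or has interior. So Assumptions 1–3 hold.

Every admissible observation $\xi_t$ reveals $b_t$, and $\xi_T\le2s$. Choosing $\theta=1$ if $\mu^-(b)>\mu^+(b)$, and $\theta=0$ otherwise, gives risk at most $-d_{\rm TV}(\mu^+,\mu^-)$.

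Conversely, the perturbation $\xi_t=4b_t$, $\xi_T=2s$ is causal and has zero penalty. Applying (EC.2) to the optimal policy of Theorem 1 gives

$$v^\star\ge\sum_b\big(\mu^+(b)-\mu^-(b)\big)\theta(b)\ge-d_{\rm TV}(\mu^+,\mu^-).$$

Thus $v^\star=-d_{\rm TV}(\mu^+,\mu^-)$. □

*Proof of Proposition 2(II).* Let $G$ be a graph on $[n]$ without isolated vertices. Use the maximum norm and $\vartheta=3/2$.

There are $n$ equally likely second-stage nodes, whose values have one coordinate per edge. In the coordinate of the edge $\{i,k\}$ with $i<k$, node $i$ has value $2$, node $k$ has value $-2$, and all other nodes have value $0$. Then $K_S\ne\emptyset$ exactly when $S$ is an independent set, in which case $K_S$ has interior.

Node $i$ moves to the third-stage value $-e_i-\frac32\mathbf 1\in\mathbb R^n$. We choose $x_2$ in the probability simplex and pay $\xi_3^\top x_2$. The worst-case cost from node $i$ is $-x_{2,i}$. Assumptions 1–3 hold.

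By linear programming duality, the fractional chromatic number is

$$\chi_f(G)=\max\Big\{\sum_i\alpha_i:\ \alpha\ge0,\ \sum_{i\in S}\alpha_i\le1\text{ for every independent }S\Big\}.$$

Given a feasible $\alpha$, we can choose $x_2(\xi)$ with $x_{2,i}(\xi)\ge\alpha_i$ for all $i\in S(\xi)$. So $v^\star\le-\chi_f(G)/n$.

Conversely, by (2), the optimal policy satisfies $u_2^i\ge-x_{2,i}(\xi)$ whenever $i\in S(\xi)$. Hence $\alpha_i=(-u_2^i)_+$ is feasible, and $v^\star\ge\frac1n\sum_iu_2^i\ge-\chi_f(G)/n$. Thus $v^\star=-\chi_f(G)/n$.

Finally, $\chi_f\le\chi\le(1+\ln n)\chi_f$ (Lovász 1975). For every $\delta'>0$, approximating the chromatic number $\chi$ within $n^{1-\delta'}$ is NP-hard (Zuckerman 2007). Taking $\delta'<\delta$ proves the claim. □
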